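# Separating the Reference: Volume Guarantees for Optimal Transport Conformal Prediction from Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport conformal prediction matches multivariate scores to a reference cloud and accepts those matched to its inner points. Recent work learns a Mahalanobis ground cost to make the resulting set small. We show that in high dimension the radii of the reference decide whether this can succeed. With the usual radii and independent directions, the set has infinite volume for every metric, with high probability, unless the calibration size $n$ is exponential in the dimension $d$. We move the rejected reference points outward by a factor $\kappa$ of order $\sqrt d$, which leaves the assignment algorithm and its $1-\alpha$ coverage unchanged. For i.i.d. scores from an arbitrary distribution, $n\gtrsim d^{\gamma}$ calibration points ($\gamma>1$) and order $dn\log n$ estimation points then give, with high probability, a root volume within a constant factor of that of the best ellipsoid with miscoverage slightly below $\alpha/2$. The factor tends to one when $d$, $\log n/\log d$ and $\kappa/\sqrt d$ diverge. The same set also competes with all convex bodies of that miscoverage, with a dimension-dependent factor. The metric criterion is combinatorial in general. For log-concave scores, whitening suffices and gives a constant factor against all measurable sets in polynomial time. At the population level, over compact classes of metrics, neither the order $\sqrt d$ nor the level $\alpha/2$ can be improved.

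## 1 Introduction

Let $(X_i,Y_i)$, $i\le n+1$, be exchangeable observations with responses in $\mathbb R^d$. Conformal prediction (Vovk et al., 2005) uses the first $n$ of them to build a set that contains $Y_{n+1}$ with probability at least $1-\alpha$. All conformal methods have this property, so they are compared by the volume of their sets.

Optimal transport conformal prediction (OTCP) starts from the residual scores $S_i=Y_i-\widehat\mu(X_i)$ of a pretrained predictor. It matches the calibration scores and a trial score to a radial reference cloud, and accepts the trial score when its partner has small norm. Zhang et al. (2026) use the cost
$$c_M(s,u)=(s-u)^\top M(s-u)$$
and choose $M$ to minimize volume. They prove that, in fixed dimension and under regularity conditions, the learned set approaches the population set of the best metric.

This leaves open whether that set is small, and how many observations are needed to obtain a small set. For the usual reference, both answers can be poor. Take $d=16$, $n=1000$, $\alpha=0.1$, equally spaced radii and independent directions. With probability above $0.99$, the assignment set has infinite volume for every metric and every data set (Theorem 4.1). Even with unlimited data, the best metric can lose an exponential factor in root volume $\mathsf{Leb}^{1/d}$ (Theorem 4.3).

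The cause lies in the reference. A point of norm $\kappa$ with a random direction has a projection of order $\kappa/\sqrt d$ on any given line. A fixed fraction of the rejected points therefore lies beyond the accepted unit ball in each direction only when $\kappa\gtrsim\sqrt d$. The spherical uniform reference has $\kappa=1/(1-\alpha)$. We keep the cost and the assignment rule and increase this ratio. Our contributions are as follows.

- **Finite-sample volume guarantees.** For an arbitrary score distribution, OTCP with a separated reference and a learned metric competes with every ellipsoid of miscoverage slightly below $\alpha/2$. For fixed $\alpha$ and fixed slack, and with $\kappa\gg\sqrt d$, the root-volume factor tends to $\sqrt{(\gamma+1)/(\gamma-1)}$ when $n=d^\gamma$, $\gamma>1$, and $d\to\infty$. Against convex bodies it is $O(\sqrt{\log(ed)(1+d/\log n)})$. The metric uses order $dn\log n$ further observations (Theorem 3.3).

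- **A guarantee for the minimum-volume metric.** For every absolutely continuous score law, the population volume under the best metric is at most $\alpha/(\alpha-2\varepsilon)$ times the volume of any ellipsoid of miscoverage $\varepsilon<\alpha/2$, up to a factor that tends to one as $\kappa\to\infty$ (Theorem 3.1).

- **Necessity of the separation.** Over a compact class of metrics, no radial reference has such a guarantee for $\varepsilon>\alpha/2$. A guarantee for $\varepsilon=\alpha/4$ requires $\kappa\gtrsim\sqrt d$ (Theorem 4.2).

The proofs of the upper bounds never compare an empirical transport map with a population map, which is the step where exponential sample sizes usually enter. Monotonicity confines the prediction set to many thin slabs, and a randomized Blaschke–Santaló inequality bounds the volume of their intersection.

## 2 Related work

**Transport-based prediction sets.** Transport ranks were developed by Chernozhukov et al. (2017) and Hallin et al. (2021), and used for split conformal prediction by Thurin et al. (2025) and Klein et al. (2025). The full conformal assignment and its polyhedral cells are due to Ndiaye (2025). Zhang et al. (2026) add the learned metric. The guarantees in these works concern coverage and consistency, and give no volume bound for arbitrary distributions with polynomially many observations.

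**The role of the reference.** Avella-Medina and González-Sanz (2024) and Paindaveine and Passeggeri (2024) identify the breakdown point of a transport quantile with a halfspace depth in the reference. Theorem 4.2 adapts the escaping-ball construction of the former paper to volume. Radial stretching of a reference appears in Bogachev and Kolesnikov (2009), who obtain a transport along a Gauss curvature flow in the limit. We use a finite stretch and bound volumes.

**Minimum-volume sets.** Volume can be minimized directly over a class of shapes (Rousseeuw, 1985; Scott and Nowak, 2006; Braun et al., 2025). Gao et al. (2025a) compete with balls in polynomial time with root-volume factor $1+d^{-1/2+o(1)}$. Gao et al. (2025b) give algorithms and hardness results for ellipsoids. We do not improve on these results for those classes. What is new is that the transport assignment itself obeys such bounds, against ellipsoids and convex bodies at once.

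**Convex geometry.** Volume estimates for intersections of slabs go back to Gluskin (1989). We need a version with a sharp leading constant that survives adversarial deletion of most slabs, and derive it from Cordero-Erausquin et al. (2015). The comparison with convex bodies uses the optimal reverse Urysohn inequality of Paouris and Pathak (2026) and Bizeul (2026).

## 3 OTCP with a separated reference

Throughout, $d\ge2$, $B$ is the closed unit ball, and $\sigma$ is the uniform law on the unit sphere. The letters $c,C$ denote positive universal constants. Put
$$\operatorname{vr}(A)=\{\mathsf{Leb}(A)/\mathsf{Leb}(B)\}^{1/d},\qquad \mathcal M=\{M=M^\top\succ0:\det M=1\}.$$
For an ellipsoid $E$, let $M_E\in\mathcal M$ be the matrix for which $M_EE$ is a ball. This ball has radius $\operatorname{vr}(E)$.

### 3.1 Recap of OTCP

Fix reference points $U_1,\dots,U_{n+1}$ and a set $\mathcal I$ of accepted indices. Minimizing the total cost $c_M$ over assignments is the same as maximizing the sum of the products $\langle MS_i,U_j\rangle$. Define
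$$V_j=\max_{\substack{\tau:[n]\to[n+1]\setminus\{j\}\\ \text{bijective}}}\sum_{i=1}^n\langle MS_i,U_{\tau(i)}\rangle,$$
$$R_j=\{s:\langle Ms,U_j\rangle+V_j\ge\langle Ms,U_l\rangle+V_l\text{ for all }l\}.$$
Thus $s\in R_j$ exactly when some optimal assignment of $(S_1,\dots,S_n,s)$ sends $s$ to $U_j$. The prediction set at $x$ is $\widehat\mu(x)+\widehat{\mathcal A}_M$, where
$$\widehat{\mathcal A}_M=\bigcup_{j\in\mathcal I}R_j.$$
It contains the set produced by any tie-breaking rule. All the $V_j$ can be computed in $O(n^3)$ time from the cost matrix (Ndiaye, 2025).

At the population level, let $P$ be an absolutely continuous score law and $Q$ a radial reference law. Let $q$ be the smallest radius with $Q(qB)\ge1-\alpha$. By McCann (1995), there is a lower semicontinuous convex function $\psi_M$ such that $T_M(s)=\nabla\psi_M(Ms)$ pushes $P$ to $Q$. This is the optimal map for $c_M$ when second moments are finite. The population volume is
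$$\mathcal J(M)=\mathsf{Leb}(\mathcal A_M),\qquad \mathcal A_M=\{s:\partial\psi_M(Ms)\cap qB\ne\emptyset\}.$$
Our results hold for every choice of $\psi_M$.

### 3.2 Population volume

Call a radial law $Q$ *$\kappa$-separated* if $Q\{\|u\|\le1\}=1-\alpha$ and $Q\{\|u\|\ge\kappa\}=\alpha$.

**Theorem 3.1 (Population volume).** Let $P$ be absolutely continuous, and let $E$ be an ellipsoid with $P(E)\ge1-\varepsilon$, where $\varepsilon<\alpha/2$. Put $\delta=1-2\varepsilon/\alpha$. If $Q$ is $\kappa$-separated with $\kappa\ge2\sqrt d/\delta$, then
$$\inf_{M\in\mathcal M}\mathcal J(M)\le\mathcal J(M_E)\le\frac{\alpha}{\alpha-2\varepsilon}\Big(1+\frac{6\sqrt d}{\delta\kappa}\Big)^{d}\,\mathsf{Leb}(E).$$

A separation of order $\sqrt d$ thus gives a constant factor in root volume. A separation of order $d^{3/2}$ gives a constant factor in the volume itself.

### 3.3 Metric estimation and conformal calibration

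Put $m=\lfloor\alpha(n+1)/2\rfloor$ and draw $\theta_1,\dots,\theta_m$ independently from $\sigma$. A *$\kappa$-separated cloud* consists of

- $2m$ rejected *outer* points $\pm\rho_j\theta_j$, with any radii $\rho_j\ge\kappa$;
- $n+1-2m$ accepted *inner* points, placed anywhere in $B$.

The cloud is chosen independently of all data. Its inner points may be the usual ones. They include every point accepted by the radial quantile rule of Zhang et al. (2026), so our upper bounds also apply to their set computed with this cloud.

For $K\subseteq\mathbb R^d$, define the half-width
$$w_K(v)=\tfrac12\sup_{x,x'\in K}\langle x-x',v\rangle\in[0,\infty].$$
Fix a slack $\delta\in(0,1/6)$. Let $W(K,M)$ be the $\lceil(1-\delta)m\rceil$-th smallest of $w_K(M\theta_1),\dots,w_K(M\theta_m)$.

Given an independent estimation sample of $N$ scores, let $\widehat W(M)$ be the minimum of $W(K,M)$ over the sets $K$ obtained by deleting at most $(1-4\delta)mN/n$ of these scores. The learned metric is
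$$\widehat M\in\operatorname*{arg\,min}_{M\in\mathcal M}\widehat W(M).\tag{1}$$
If the infimum is not attained, use a $\xi$-minimizer. This adds $\Lambda\xi$ to the bounds on $\operatorname{vr}(\widehat{\mathcal A}_{\widehat M})$ below, with $\Lambda$ as in (2). Like the minimum-volume ellipsoid, (1) is a combinatorial criterion, and we claim no efficient algorithm for it.

**Proposition 3.1 (Marginal coverage).** Suppose that $S_1,\dots,S_{n+1}$ are exchangeable and independent of the cloud and of $M$ jointly. Then $\mathbb P\{S_{n+1}\in\widehat{\mathcal A}_M\}\ge1-\alpha$.

This is the known guarantee. Choose an optimal assignment uniformly at random. By exchangeability the test score receives a uniform label, which is inner with probability $1-2m/(n+1)\ge1-\alpha$.

### 3.4 Theoretical results

The following assumption concerns only the tuning parameters and the sample size. Here $C_0$ is a sufficiently large universal constant.

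**Assumption 3.1.** We have $\delta\in(0,1/6)$, $m\ge2$, and
$$h:=\log\frac{\delta^3m}{C_0\,d\log^2m}\ge1,\qquad \eta:=\frac{12\sqrt d}{\delta\kappa}\le1.$$

Define
$$\Lambda=(1+\eta)\Big(\frac4\delta\Big)^{1/d}\big(1-e^{-2h/(d+1)}\big)^{-1/2}.\tag{2}$$

**Theorem 3.2 (Uniform width bound).** Use a $\kappa$-separated cloud and suppose Assumption 3.1 holds. There is an event $\mathcal E$, depending only on the directions and of probability at least $1-e^{-\delta^2m/8}$, on which the following is true. For every $M\in\mathcal M$, all points $S_1,\dots,S_n\in\mathbb R^d$, and every set $K$ containing all but at most $(1-2\delta)m$ of these points,
$$\operatorname{vr}(\operatorname{conv}\widehat{\mathcal A}_M)\le\Lambda\,W(K,M).$$

The theorem assumes nothing about the data. It also explains criterion (1), which minimizes an estimate of this upper bound.

Let $\mathrm{OPT}_{\rm ell}(\varepsilon)$, $\mathrm{OPT}_{\rm cvx}(\varepsilon)$ and $\mathrm{OPT}_{\rm all}(\varepsilon)$ be the infima of $\operatorname{vr}(K)$ over ellipsoids, convex bodies and Borel sets $K$, respectively, subject to $P(K)\ge1-\varepsilon$. Put
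$$\varepsilon=(1-6\delta)\frac\alpha2,\qquad \Gamma(N)=(1+\eta)\Big(\frac{12}\delta\Big)^{1/d}\sqrt{\frac{\log(2N/\delta)}{h}}.$$

**Theorem 3.3 (Distribution-free volume bounds).** Use a $\kappa$-separated cloud and suppose Assumption 3.1 holds. Let the calibration and estimation scores be i.i.d. from an arbitrary law $P$ on $\mathbb R^d$.

(i) For every fixed ellipsoid $E$ with $P(E)\ge1-\varepsilon$, with probability at least $1-3e^{-\delta^2m/8}$,
$$\operatorname{vr}(\widehat{\mathcal A}_{M_E})\le\Gamma(n)\operatorname{vr}(E).$$

(ii) Let $N\ge C_1dn\log n/(\delta^2\alpha)$, where $C_1$ is a large universal constant. Then each of the following holds with probability at least $1-5e^{-\delta^2m/8}$:
$$\operatorname{vr}(\widehat{\mathcal A}_{\widehat M})\le\Gamma(N)\,\mathrm{OPT}_{\rm ell}(\varepsilon),\tag{3}$$
$$\operatorname{vr}(\widehat{\mathcal A}_{\widehat M})\le C\delta^{-3/2}\sqrt{\log(ed)\Big(1+\frac dh\Big)}\;\mathrm{OPT}_{\rm cvx}(\varepsilon).\tag{4}$$

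To read these bounds, fix $\alpha$ and $\delta$, and take $N$ of the smallest permitted order. Then
$$\frac{\log(2N/\delta)}h=\frac{\log n+\log d+O(\log\log n)}{\log n-\log d-O(\log\log n)}.$$
For any $\gamma>1$, this ratio is bounded once $n$ exceeds a large enough multiple of $d^\gamma$. If $d\to\infty$ and $\kappa/\sqrt d\to\infty$, then $\Gamma(N)\to\sqrt{(\gamma+1)/(\gamma-1)}$ for $n=d^\gamma$, and $\Gamma(N)\to1$ when $\log n/\log d\to\infty$.

Replacing a convex body by an enclosing ellipsoid can cost a factor of order $\sqrt d$. Bound (4) is of smaller order than this when $d\to\infty$ and $\log n/\log d\to\infty$.

For log-concave scores, no combinatorial search is needed.

**Corollary 3.1 (Log-concave scores).** In the setting of Theorem 3.3, let $\alpha\le1/2$ and $\delta=1/12$. Suppose that $P$ has a log-concave density with covariance $\Sigma$. Let $\widetilde\Sigma$ be a pilot estimate, independent of the calibration sample and the cloud, with $\Sigma/2\preceq\widetilde\Sigma\preceq2\Sigma$. For $M\propto\widetilde\Sigma^{-1/2}$, with probability at least $1-3e^{-\delta^2m/8}$,
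$$\operatorname{vr}(\widehat{\mathcal A}_M)\le C\sqrt{\frac{\log n}{\alpha h}}\;\mathrm{OPT}_{\rm all}(\alpha).$$

A sample covariance from $O(d)$ observations is a suitable pilot with high probability (Adamczak et al., 2010). The whole procedure then runs in polynomial time.

**Remark 3.1 (Several levels).** Rescaling the cloud does not change the cells $R_j$. A cloud of independent antipodal pairs whose shell radii grow by factors of $\kappa$ is therefore separated at every shell boundary. It gives nested sets, and Theorem 3.2 applies at each boundary where Assumption 3.1 holds.

## 4 Limits of unseparated references

In this section $\kappa$ is an upper bound on the ratio between the reference radii and the acceptance radius.

**Theorem 4.1 (Infinite volume).** Let $U_j=\rho_j\theta_j$, $j\le n+1$, with fixed radii and independent directions drawn from $\sigma$. Suppose that the largest accepted radius is $\widehat q>0$ and that $\rho_j\le\kappa\widehat q$ for all $j$. With probability at least
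$$1-\tfrac n2(1-\kappa^{-2})^{(d-1)/2},$$
we have $\mathsf{Leb}(\widehat{\mathcal A}_M)=\infty$ for every $M\in\mathcal M$ and every calibration sample.

For the radii $j/(n+1)$ and $\alpha=0.1$, we may take $\kappa=1/0.9$. With $d=16$ and $n=1000$, the probability is at least $1-500(0.19)^{7.5}>0.99$.

Theorem 4.1 does not cover grids that reuse the same directions on every shell, or split constructions with a fitted map. The next two results concern the population set that all these constructions aim to estimate.

**Theorem 4.2 (The separation and the level are necessary).** Let $Q$ be radial and absolutely continuous, and put $D_Q=Q\{u_1>q\}$. For every $\varepsilon\in(D_Q,1)$, every nonempty compact $\mathcal M_0\subset\mathcal M$ and every $L_0<\infty$, there is an absolutely continuous $P$ such that
$$P(B)=1-\varepsilon\qquad\text{and}\qquad\inf_{M\in\mathcal M_0}\mathcal J(M)\ge L_0.$$
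Moreover, $D_Q\le\alpha/2$. If $Q$ is supported in $\kappa qB$, then $D_Q\le(\alpha/2)e^{-(d-1)/(2\kappa^2)}$.

The metric class of Zhang et al. (2026) is compact. Over such a class, a bound against the unit ball is impossible for $\varepsilon>\alpha/2$. It is also impossible for $\varepsilon=\alpha/4$ when $\kappa^2<(d-1)/(2\log2)$. Theorem 3.1 gives such a bound, with $M=I$, for every $\varepsilon<\alpha/2$ and $\kappa$ of order $\sqrt d$.

The failure also occurs for a standard unimodal family, even when all metrics are allowed. Consider the symmetrized multivariate Pareto density
$$f(s)=c_d(1+\|s\|_1)^{-(d+\nu)},\qquad c_d=\frac{\Gamma(d+\nu)}{2^d\Gamma(\nu)},\tag{5}$$
where $\Gamma$ denotes the gamma function here and in the gamma identities of the appendix.

**Theorem 4.3 (Metric learning does not replace separation).** Fix $\nu>0$ and $\alpha\le1/2$, and let $P$ have density (5). For all sufficiently large $d$, the following hold.

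(i) If $Q$ is spherical uniform, that is, radial with $\|U\|$ uniform on $(0,1)$, then
$$\inf_{M\in\mathcal M}\operatorname{vr}(\mathcal A_M)\ge e^{d/(2000\nu)}\,\mathrm{OPT}_{\rm all}(\alpha).$$

(ii) With a $144\sqrt d$-separated cloud, $n=d^2$ i.i.d. calibration scores and $M=I$,
$$\operatorname{vr}(\widehat{\mathcal A}_I)\le C_{\nu,\alpha}\,\mathrm{OPT}_{\rm all}(\alpha)$$
with probability tending to one as $d\to\infty$.

## 5 Discussion

The metric and the reference have different roles. The metric puts the scores in a position where their widths are small. Separation makes the assignment turn small widths into small volume. Together they give OTCP a distribution-free volume guarantee at polynomial sample sizes.

The guarantees have limits. They compare with sets of miscoverage below $\alpha/2$, which Theorem 4.2 shows to be unavoidable for radial references and compact metric classes. They bound the convex hull of the prediction set, so they do not measure gains from nonconvex shapes. The universal constants are not optimized, and we report no experiments. It remains open whether a polynomial-time choice of metric can give comparable bounds under much weaker conditions than log-concavity.

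## Appendix A. Proofs

### A.1 Auxiliary results

**(F1) Caps.** Let $\theta\sim\sigma$, let $Z$ be uniform on $B$, and let $e$ be a unit vector. For $x\in(0,1)$,
$$\mathbb P\{\langle\theta,e\rangle^2>x\}\le(1-x)^{(d-1)/2},\qquad \mathbb P\{|\langle\theta,e\rangle|\le x\}\le\sqrt d\,x.$$
With $b=(d+1)/2$ and $y=-b\log(1-x)$,
$$\mathbb P\{\langle Z,e\rangle^2>x\}\ge\frac{e^{-y}}{\sqrt{\pi(1+y)}}.$$

For the first bound, $\langle\theta,e\rangle^2$ is $\mathrm{Beta}(\frac12,\frac{d-1}2)$, which is stochastically smaller than $\mathrm{Beta}(1,\frac{d-1}2)$. For the second, the density of $\langle\theta,e\rangle$ is at most $\sqrt{d/(2\pi)}$ when $d\ge3$. When $d=2$, the probability equals $(2/\pi)\arcsin x\le x$.

For the third, $\langle Z,e\rangle^2$ is $\mathrm{Beta}(\frac12,b)$. The weight $(1-t)^{b-1}$ on $[x,1]$ has mass $(1-x)^b/b$ and mean $(1+bx)/(b+1)$. Apply Jensen's inequality to $t^{-1/2}$, and use $\Gamma(b+1)/\Gamma(b+\frac12)\le\sqrt{b+1}$. This gives the lower bound $(1-x)^b/\sqrt{\pi(1+bx)}$, and $bx\le y$.

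**(F2) Uniform deviations.** Intersections of at most $r$ halfspaces in $\mathbb R^d$ have VC dimension at most $Cdr\log(2r)$ (Blumer et al., 1989). By the VC inequality, for $\ell$ i.i.d. points, with probability at least $1-e^{-2\ell x^2}$, the empirical and true probabilities of all these sets differ by at most $C\sqrt{dr\log(2r)/\ell}+x$.

**(F3) Binomial tails.** By Bernstein's inequality, a binomial variable with mean at most $u$ exceeds its mean by $\delta u$ with probability at most $e^{-\delta^2u/3}$, for $0<\delta\le1$.

**(F4) Randomized Santaló inequality** (Cordero-Erausquin et al., 2015, Theorem 1.2, after rescaling). Let $L$ be a convex body and $\rho=\operatorname{vr}(L)$. Let $Y_1,\dots,Y_k$ be uniform on $L$, and let $Z_1,\dots,Z_k,V$ be uniform on $B$, all independent. Then
$$\mathbb P\{\max_i|\langle Y_i,V\rangle|\le1\}\le\mathbb P\{\max_i|\langle\rho Z_i,V\rangle|\le1\}.$$

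**(F5) Reverse Urysohn inequality** (Paouris and Pathak, 2026, Corollary 1.4). For every convex body $K$ there is $M\in\mathcal M$ with
$$\int w_{MK}\,d\sigma\le C\sqrt{\log(ed)}\operatorname{vr}(K).$$
Their linear map can be taken positive definite by polar decomposition.

For a set $\Theta$ of unit vectors, write
$$L(\Theta)=\{y:|\langle y,\theta\rangle|\le1\text{ for all }\theta\in\Theta\}.$$

**Lemma A.1 (From monotonicity to slabs).** Suppose that $L(\Theta)\subseteq DB$ and $\kappa\ge2D$. Let $A,K\subseteq\mathbb R^d$ and $t>0$, with $w_K(\theta)\le t$ for all $\theta\in\Theta$. Suppose that each $z\in A$ has a label $u(z)\in B$. Suppose also that for each $\theta\in\Theta$ there are $\rho\ge\kappa$ and $x^+,x^-\in K$ such that
$$\langle z-x^\pm,\ \pm\rho\theta-u(z)\rangle\le0\qquad\text{for all }z\in A.$$
Then $\operatorname{vr}(\operatorname{conv}A)\le(1+6D/\kappa)\,t\operatorname{vr}(L(\Theta))$.

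*Proof.* Write $L=L(\Theta)$. The hypothesis gives
$$\langle z-x^\pm,\pm\theta\rangle\le\|z-x^\pm\|/\kappa.\tag{6}$$
Since $K-K\subseteq2tL$, the diameter of $K$ is at most $2tD$. For $z\in A$ and $x\in K$, inequality (6) then yields
$$|\langle z-x,\theta\rangle|\le2t+\frac{\|z-x\|+2tD}{\kappa}\qquad\text{for all }\theta\in\Theta.$$
Using $L\subseteq DB$ and $D/\kappa\le1/2$, we get $\|z-x\|\le3tD+\|z-x\|/2$. Hence $\|z-x\|\le6tD$.

For $z,z'\in A$, apply (6) again:
$$\langle z-z',\theta\rangle=\langle z-x^+,\theta\rangle+\langle x^+-x^-,\theta\rangle+\langle z'-x^-,-\theta\rangle\le2t\Big(1+\frac{6D}\kappa\Big).$$
So the closed convex hull $F$ of $A$ satisfies $\frac12(F-F)\subseteq t(1+6D/\kappa)L$. The Brunn–Minkowski inequality gives $\mathsf{Leb}(F)\le\mathsf{Leb}(\frac12(F-F))$. ∎

### A.2 Proof of Theorem 3.1

Put $M=M_E$ and $K=ME$. Let $G$ be the set of $v$ such that $v\in\partial\psi_M(x)$ for some $x\in K$. It is closed because $K$ is compact. It contains $T_M(S)$ almost surely on the event $S\in E$, so $Q(G^c)\le\varepsilon$.

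Let $\rho\theta$ have the law of $Q$ conditioned on $\|u\|\ge\kappa$. Then $\theta\sim\sigma$, and both $\rho\theta$ and $-\rho\theta$ lie in $G$ with probability at least $1-2\varepsilon/\alpha=\delta$. Let $\Theta$ be the set of directions for which this happens for some $\rho\ge\kappa$. It follows that $\sigma(\Theta)\ge\delta$.

By (F1), $L(\Theta)\subseteq(\sqrt d/\delta)B$. The polar of $L(\Theta)$ contains every segment $[0,\theta]$ with $\theta\in\Theta$, so its volume is at least $\delta\,\mathsf{Leb}(B)$. The Blaschke–Santaló inequality, $\mathsf{Leb}(L)\mathsf{Leb}(L^\circ)\le\mathsf{Leb}(B)^2$ for symmetric convex bodies, gives $\operatorname{vr}(L(\Theta))^d\le1/\delta$.

Each $z\in M\mathcal A_M$ has a subgradient $u(z)\in qB\subseteq B$. Monotonicity of $\partial\psi_M$ gives the hypothesis of Lemma A.1, with $t=\operatorname{vr}(E)$ and $D=\sqrt d/\delta$. Since $\det M=1$, the theorem follows. ∎

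### A.3 Proof of Theorem 3.2

We need two lemmas. The first supplies a single matching that can be used for all trial scores. It is a form of the tropical Cramer rule (Richter-Gebert et al., 2005), and we include a proof.

**Lemma A.2 (A common matching).** If $\tau$ attains $V_{j_0}$, then $S_i\in R_{\tau(i)}$ for every $i\le n$.

*Proof.* Put $l=\tau(i)$. Fix any index $l'$, and let $\tau'$ attain $V_{l'}$. Form a bipartite multigraph from the edges of $\tau$ and $\tau'$, add the edge $(i,l')$, and remove one copy of $(i,l)$.

The reference vertices $j_0$ and $l$ have degree one, and all other vertices have degree two. The graph is therefore a union of even cycles and one path of even length from $j_0$ to $l$. Coloring its edges alternately produces two matchings of all $n$ scores, one omitting $l$ and one omitting $j_0$. Comparing weights gives
$$V_{j_0}+V_{l'}+\langle MS_i,U_{l'}\rangle-\langle MS_i,U_l\rangle\le V_l+V_{j_0}.$$
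As $l'$ was arbitrary, $S_i\in R_l$. ∎

**Lemma A.3 (Slabs after deletion).** Under Assumption 3.1, with probability at least $1-e^{-\delta^2m/8}$, every $J\subseteq[m]$ with $|J|\ge\delta m$ has the following property. The body $L_J=L(\{\theta_j:j\in J\})$ satisfies
$$L_J\subseteq\frac{2\sqrt d}\delta B,\qquad\operatorname{vr}(L_J)\le\Big(\frac4\delta\Big)^{1/d}\big(1-e^{-2h/(d+1)}\big)^{-1/2}.$$

*Proof.* **Step 1: Pass from the sampled directions to the sphere.** Put $k=\lfloor c_1\delta^2m/(d\log m)\rfloor$, where $c_1$ is a small universal constant. If $C_0$ is large, then $h\ge1$ implies
$$k\ge\frac{c_1\delta^2m}{2d\log m}\ge1.$$
Apply (F2) to the directions, with $r=2k$ and $x=\delta/4$. For small $c_1$, all deviations are at most $\delta/2$ on an event $\mathcal E$ of probability at least $1-e^{-\delta^2m/8}$.

Work on $\mathcal E$ and take any $y_1,\dots,y_k\in L_J$. At least $\delta m$ of the sampled directions satisfy $\max_i|\langle y_i,\theta\rangle|\le1$. Hence
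$$\sigma\{\theta:\max_i|\langle y_i,\theta\rangle|\le1\}\ge\delta/2.\tag{7}$$
Taking all $y_i$ equal and using (F1) gives $L_J\subseteq(2\sqrt d/\delta)B$.

**Step 2: Compare with a ball.** Apply (F4) to $L_J$, with $\rho=\operatorname{vr}(L_J)$. Since $\|V\|\le1$ and $V/\|V\|\sim\sigma$, inequality (7) shows that the left side is at least $\delta/2$.

Put $\lambda=(\delta/4)^{1/d}$ and $x=(\lambda\rho)^{-2}$. If $x\ge1$, then $\rho\le1/\lambda$ and we are done. Otherwise let $p=\mathbb P\{\langle Z_1,e\rangle^2>x\}$ for a unit vector $e$. Splitting according to whether $\|V\|<\lambda$, we bound the right side of (F4) by $\delta/4+(1-p)^k$. Thus $e^{-kp}\ge\delta/4$, and
$$p\le\frac{\log(4/\delta)}k\le\frac4{\delta k}\le\frac{8e^{-h}}{c_1C_0\log m}.\tag{8}$$

**Step 3: Invert the cap bound.** Let $y=-\frac{d+1}2\log(1-x)$. Suppose that $y<h$. Since $h\le\log m$, (F1) gives
$$p>\frac{e^{-h}}{\sqrt{\pi(1+\log m)}}\ge\frac{e^{-h}}{4\log m}.$$
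This contradicts (8) when $C_0\ge32/c_1$. Therefore $y\ge h$, that is, $x\ge1-e^{-2h/(d+1)}$. The bound on $\rho=\lambda^{-1}x^{-1/2}$ follows. ∎

*Proof of Theorem 3.2.* Work on the event $\mathcal E$ of Lemma A.3. We may assume that $W(K,M)<\infty$. Fix $t>W(K,M)$.

Apply Lemma A.2 with an inner index $j_0$. Each outer point $U_l$ then has a partner $x_l\in R_l$ among the calibration scores, and distinct outer points have partners with distinct indices. If $s\in R_j$ for an inner index $j$, adding the two inequalities that define $R_j$ and $R_l$ gives
$$\langle Ms-Mx_l,\ U_l-U_j\rangle\le0.\tag{9}$$

At least $(1-\delta)m$ directions satisfy $w_{MK}(\theta_j)=w_K(M\theta_j)\le t$. At most $(1-2\delta)m$ antipodal pairs have a partner outside $K$. Hence there is a set $J$ of at least $\delta m$ directions that have half-width at most $t$ and both partners in $K$.

By (9), Lemma A.1 applies to the sets $M\widehat{\mathcal A}_M$ and $MK$, with $\Theta=\{\theta_j:j\in J\}$ and $D=2\sqrt d/\delta$. Here $6D/\kappa=\eta$, and $\eta\le1$ implies $\kappa\ge2D$. Lemma A.3 and $\det M=1$ give $\operatorname{vr}(\operatorname{conv}\widehat{\mathcal A}_M)\le\Lambda t$. Let $t$ decrease to $W(K,M)$. ∎

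### A.4 Proof of Theorem 3.3

Put $a=m/n$. Assumption 3.1 implies $m\ge1/\delta$, so $(1+\delta)m\ge m+1\ge\alpha n/2$. It follows that
$$a\ge(1-\delta)\alpha/2\qquad\text{and}\qquad\varepsilon\le(1-5\delta)a.$$

**Step 1: Bound the width of a comparison set.** Let $K$ and $M$ be independent of the directions. If $\sigma\{w_{MK}>t\}\le\delta/2$, then Hoeffding's inequality gives $W(K,M)\le t$ with probability at least $1-e^{-\delta^2m/2}$.

First let $K$ consist of at most $N'$ points of an ellipsoid $E$, where $N'\ge n$, and let $M=M_E$. Put $H=\log(2N'/\delta)$, so that $H\ge h$. The half-width of $MK$ is at most the largest absolute projection of its points about the center of $ME$. By (F1) and a union bound, we may take
$$t=\operatorname{vr}(E)\big(1-e^{-2H/(d-1)}\big)^{1/2}.$$
Concavity of $1-e^{-x}$ gives
$$\frac{1-e^{-2H/(d-1)}}{1-e^{-2h/(d+1)}}\le\frac{d+1}{d-1}\cdot\frac Hh.$$
Also $\{(d+1)/(d-1)\}^{d/2}\le3$ for $d\ge2$. Consequently,
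$$\Lambda t\le\Gamma(N')\operatorname{vr}(E).\tag{10}$$

Next let $K$ lie in a convex body $K_0$, and take the matrix $M$ that (F5) provides for $K_0$. By Markov's inequality, we may take $t=C\delta^{-1}\sqrt{\log(ed)}\operatorname{vr}(K_0)$. Since $(1-e^{-x})^{-1}\le1+1/x$, we have $\Lambda\le4\delta^{-1/2}\sqrt{1+d/h}$. Therefore
$$\Lambda t\le C\delta^{-3/2}\sqrt{\log(ed)(1+d/h)}\operatorname{vr}(K_0).\tag{11}$$

**Step 2: Prove part (i).** By (F3), with probability at least $1-e^{-\delta^2m/3}$, at most $(1-2\delta)m$ calibration scores fall outside $E$. Let $K$ consist of the remaining calibration scores. It is independent of the directions. Theorem 3.2 and (10), with $N'=n$, prove the claim.

**Step 3: Transfer the learned width to the calibration sample.** Let $\widehat K$ attain $\widehat W(\widehat M)$. Select the $\lceil(1-\delta)m\rceil$ vectors $\widehat M\theta_j$ along which $\widehat K$ has the smallest half-widths. Let $\Pi$ be the intersection of the smallest slabs normal to these vectors that contain $\widehat K$. Then
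$$W(\Pi,\widehat M)\le\widehat W(\widehat M),$$
and $\Pi$ is an intersection of at most $2m$ halfspaces. It misses at most a fraction $(1-4\delta)a$ of the estimation sample.

Apply (F2) to that sample, with $r=2m$ and $x=\delta a/2$. The assumed lower bound on $N$ makes the total deviation at most $\delta a$. Thus $P(\Pi^c)\le(1-3\delta)a$, except with probability at most $e^{-m/2}$.

The calibration sample is independent of $\Pi$. By (F3), it has at most $(1-2\delta)m$ scores outside $\Pi$, except with probability at most $e^{-\delta^2m/3}$. Theorem 3.2 is uniform in the metric and the set, so it applies even though $\widehat M$ and $\Pi$ depend on the directions. With probability at least $1-3e^{-\delta^2m/8}$,
$$\operatorname{vr}(\widehat{\mathcal A}_{\widehat M})\le\Lambda\widehat W(\widehat M)=\Lambda\inf_{M\in\mathcal M}\widehat W(M).\tag{12}$$

**Step 4: Prove part (ii).** Fix an ellipsoid or convex body $K_0$ with $P(K_0^c)\le\varepsilon\le(1-5\delta)a$. By (F3) and $N\ge n$, at most $(1-4\delta)aN$ estimation scores lie outside $K_0$, except with probability at most $e^{-\delta^2m/3}$. The estimation scores inside $K_0$ then form an admissible set in the definition of $\widehat W$, and this set is independent of the directions.

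Combine (12) with (10), taking $N'=N$, or with (11). The total failure probability is at most $5e^{-\delta^2m/8}$. It does not depend on $K_0$, so letting $\operatorname{vr}(K_0)$ decrease to its infimum proves (3) and (4). ∎

### A.5 Proof of Corollary 3.1

Condition on $\widetilde\Sigma$, and let $\mu$ and $f$ be the mean and density of $P$. Here $\varepsilon=\alpha/4$. By Markov's inequality, the ellipsoid
$$E=\{s:\|\widetilde\Sigma^{-1/2}(s-\mu)\|^2\le8d/\alpha\}$$
has probability at least $1-\alpha/4$. It satisfies $M_E=M$ and $\mathsf{Leb}(E)^{1/d}\le C\alpha^{-1/2}(\det\Sigma)^{1/(2d)}$.

The slicing theorem (Klartag and Lehec, 2025) states that $\|f\|_\infty^{1/d}(\det\Sigma)^{1/(2d)}\le C$ for every log-concave density. Any set of probability at least $1-\alpha\ge1/2$ has volume at least $1/(2\|f\|_\infty)$. Hence $\operatorname{vr}(E)\le C\alpha^{-1/2}\mathrm{OPT}_{\rm all}(\alpha)$. Apply Theorem 3.3(i). ∎

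### A.6 Proof of Theorem 4.1

Choose an accepted index $j$ with $\rho_j=\widehat q$. For each $l\ne j$, (F1) gives
$$\mathbb P\{\langle U_l,\theta_j\rangle\ge\widehat q\}\le\tfrac12(1-\kappa^{-2})^{(d-1)/2}.$$
Outside the union of these $n$ events, the open cone
$$F=\{z:\langle z,U_j-U_l\rangle>0\text{ for all }l\ne j\}$$
contains $\theta_j$, so it has infinite volume. Whatever the values $V_l$ are, $\lambda\theta_j+F$ lies in the interior of $MR_j$ for large $\lambda$. Thus $R_j$ has infinite volume for every metric and every sample. ∎

### A.7 Proof of Theorem 4.2

The event $u_1>q$ requires $\|u\|>q$, which has probability $\alpha$, and $u_1>0$. This gives $D_Q\le\alpha/2$. If $Q$ is supported in $\kappa qB$, it also requires $u_1/\|u\|>1/\kappa$, and (F1) gives the second bound on $D_Q$.

Since $\varepsilon>D_Q$, there is $b<q$ with $Q\{u_1>b\}=\varepsilon$. By minimality of $q$, every shell $\{q'<\|u\|\le q\}$ with $q'<q$ has positive mass. Hence
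$$g:=Q\{u_1>b,\ \|u\|<q\}>0.$$
For $L\ge2$, put
$$P_L=(1-\varepsilon)\operatorname{Unif}(B)+\varepsilon\operatorname{Unif}(L^2e_1+LB).$$
Suppose the theorem fails. Then there are $L\to\infty$ and $M_L\to M\in\mathcal M_0$ such that, under $P_L$, the volumes $\mathcal J(M_L)$ stay bounded.

Along a subsequence, the laws of $(M_LS/L^2,T_{M_L}(S))$ converge weakly to a coupling of $(1-\varepsilon)\delta_0+\varepsilon\delta_v$ and $Q$, where $v=Me_1\ne0$. Weak limits preserve monotonicity of the support. Every point coupled to $v$ therefore has at least as large an inner product with $v$ as every point coupled to $0$. Since $Q$ is radial and absolutely continuous, the atom $v$ is coupled to the halfspace $\{u:\langle u,v\rangle>b\|v\|\}$.

The portmanteau theorem now gives, for large $L$ in the subsequence,
$$P_L\{S\in L^2e_1+LB,\ \|T_{M_L}(S)\|<q\}\ge g/2.$$
On this ball, $P_L$ has density $\varepsilon/\mathsf{Leb}(LB)$. Thus $\mathcal J(M_L)\ge gL^d\mathsf{Leb}(B)/(2\varepsilon)\to\infty$, a contradiction. ∎

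### A.8 Proof of Theorem 4.3

Constants in this proof may depend on $\nu$ and $\alpha$.

**Step 1: Find the optimal volume.** Under (5), we can write $S=\rho X$ with $\rho$ and $X$ independent. Here $\rho=\|S\|_1$ has the law of $G_d/G_\nu$ for independent gamma variables of shapes $d$ and $\nu$. The vector $(|X_i|)_{i\le d}$ is uniform on the simplex, and the signs are independent and uniform.

The optimal set is the $\ell_1$ ball whose radius is the $(1-\alpha)$-quantile of $\rho$. Since $\rho/d$ converges in law to $1/G_\nu$, this radius is of order $d$. The unit $\ell_1$ ball has volume $2^d/d!$, so the optimal root volume lies between two positive constants.

**Step 2: Prove part (ii).** We have $\mathbb E\|X\|^2=2/(d+1)$. Hence a Euclidean ball of radius $C\sqrt d$ has probability at least $1-\alpha/4$, and its root volume is bounded. Apply Theorem 3.3(i) with $\delta=1/12$. For $n=d^2$ and large $d$, Assumption 3.1 holds and the factor in that theorem is bounded.

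**Step 3: Find a distant score with a central projection.** Fix $M\in\mathcal M$, and put $A=M/\max_i\|Me_i\|$. By symmetry, assume that $e=Ae_1$ is a unit vector. We have $\|As\|\le\|s\|_1$ for all $s$. On a set of full $P$-measure,
$$\langle A(s'-s),T_M(s')-T_M(s)\rangle\ge0.\tag{13}$$

Put $\lambda=1/1000$ and $r=e^{d/(1000\nu)}$. Consider the event
$$F=\Big\{X_1\ge\lambda,\ \ \Big\|\sum_{i\ge2}X_iAe_i\Big\|\le\lambda/16,\ \ \rho\ge r\Big\}.$$
The first condition has probability $(1-\lambda)^{d-1}/2$. Given $X_1$, the squared norm in the second condition has mean at most $2/d$. So for large $d$, that condition has conditional probability at least $1/2$. The third has probability at least $\mathbb P\{G_d\ge1\}\,\mathbb P\{G_\nu\le1/r\}\ge cr^{-\nu}$. Therefore $P(F)\ge ce^{-d/400}$.

By (F1), $Q\{\langle u,e\rangle\ge1/8\}\le e^{-(d-1)/128}$. This is smaller than $P(F)$ for large $d$, uniformly in $M$. Hence some $s\in F$, in the set where (13) holds, has $v=T_M(s)\in B$ and $\langle v,e\rangle<1/8$.

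**Step 4: Prove part (i).** Let
$$H=\{u:\|u\|\le1/2,\ \langle u,e\rangle\ge3/8\}.$$
This set is accepted, because $q=1-\alpha\ge1/2$. It contains a ball of radius $1/16$, and the density of $Q$ is at least $1/(d\,\mathsf{Leb}(B))$ on $B$. Thus $Q(H)\ge16^{-d}/d$.

For almost every $s'$ with $u=T_M(s')\in H$, inequality (13) gives
$$2\|s'\|_1\ge\langle As',u-v\rangle\ge\langle As,u-v\rangle\ge\rho\Big(\frac\lambda4-\frac\lambda8\Big)\ge\frac{\lambda r}8.$$
So $f\le c_d(\lambda r/16)^{-d}$ almost everywhere on $T_M^{-1}(H)$. This set has $P$-mass $Q(H)$, and $c_d^{1/d}\le Cd$. It follows that
$$\mathcal J(M)^{1/d}\ge\Big\{\frac{Q(H)}{c_d}\Big\}^{1/d}\frac{\lambda r}{16}\ge\frac cd\,e^{d/(1000\nu)},$$
uniformly in $M$. Together with Step 1, this proves part (i) for all sufficiently large $d$. ∎
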